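# Backward Field Lines: The Exact Gap between Flow and Field Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Interaction Field Matching (IFM) transports data along the lines of a field between two plates in an augmented space. Fields whose lines only move forward are known to be equivalent to Conditional Flow Matching (CFM). One further ability of general fields is known: lines that reach the target plate from behind reverse orientation. **Is this all that backward lines can do?** We settle the question for smooth transport maps. Flows realize exactly the isotopies of the data, fields confined between the plates realize exactly the concordances, and general fields realize exactly the isotopies in one more dimension. For data of intrinsic dimension $k$ in $\mathbb R^D$, orientation reversal is the only gain when $D\ge 2k+2$, and confined fields gain nothing when $D\ge k+3$. Both thresholds are sharp. Below the second, the gain can be exponential. We construct data in a ball of constant radius that a confined field transports with constant Lipschitz constant and constant line length. Every flow that approximates this map uniformly to a fixed accuracy, or that matches the target exactly by any map, has integrated Lipschitz constant $e^{\Omega(D)}$. A variant of the map cannot be uniformly approximated by flows at any cost.

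## 1 Introduction

CFM [5, 6] generates samples by integrating a time-dependent velocity in data space. Field-based models [3, 4], unified by IFM [2], place the source and the target on two plates in $\mathbb R^{D+1}$ and follow the lines of a divergence-free field. The extra coordinate resembles time, except that a field line may move backward in it.

Shlenskii et al. [1] proved that forward-only IFM and CFM describe the same dynamics. They also separated general IFM from CFM: a line that crosses the target plate and returns to it reverses orientation. They note that backward motion *between* the plates does not have this effect, and they propose general IFM as a direction for research. Whether it is a promising one depends on a question they leave open: *what exactly do backward lines add, and can they make transport cheaper?* **Our main contributions** answer both parts.

- **A classification.** We characterize the smooth transport maps of forward-only, confined and general fields (§3.1). We find the sharp ranges of intrinsic dimension in which these classes collapse to CFM (§3.2).
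- **An exponential advantage.** Backward lines let each region of space keep its own clock. A field can therefore perform a sequence of local moves at a cost that does not depend on the length of the sequence (§4.1). Flows cannot, and the gap is a constant against $e^{\Omega(D)}$ (§4.2).
- **A separation for distributions.** In every dimension $D\ge3$, there are two distributions that a confined field connects and that no flow of finite cost connects (§4.3).

**Related work.** Topological limits of flows, and their removal by extra coordinates, are studied in [7, 8]. Cornish et al. [9] show that flows become ill-conditioned when the two supports are not homeomorphic; in our examples they are diffeomorphic. Prior and Yeates [10] classify braided fields in three-dimensional tubes. Query lower bounds for diffusion [11] concern a different cost, namely access to an inexact score.

The thresholds of §3.2 rest on classical theorems of Hudson [12] and of Hirsch and Phillips [13]. Our examples use ribbon links, Fox colorings and Artin spinning, for which see [15]. Removing the self-intersections of a ribbon with an extra coordinate is the classical proof that ribbon knots are slice. Exponential growth along a chain occurs in [16, 17], and local clocks are reminiscent of local time stepping [18].

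## 2 Preliminaries: Flows vs. Fields

We follow the notation of [1]. Generation runs from the source $\pi_T$ at $t=T$ to the target $\pi_0$ at $t=0$.

### 2.1 Conditional Flow Matching

A *conditional flow* is a solution $(v_t^{x_0,x_T},p_t^{x_0,x_T})$ of the continuity equation that joins $\delta_{x_0}$ to $\delta_{x_T}$. Averaging over a coupling of $\pi_0$ and $\pi_T$ gives a marginal velocity $v_t$, and samples follow $\dot x=v_t(x)$.

**Definition (Budget).** The *budget* of a velocity on $\mathbb R^D$ is
$$K(v)=\int_0^T \operatorname{Lip}(v_t)\,dt .$$

This is the exponent in the standard error bounds for flow matching [19]. The flow map is a homeomorphism of $\mathbb R^D$, and both it and its inverse are $e^{K(v)}$-Lipschitz.

### 2.2 Interaction Field Matching

An *interaction field* is a vector field on $\mathbb R^{D+1}$ with
$$\nabla\cdot E^{x_0,x_T}=\delta_{(x_0,0)}-\delta_{(x_T,T)}$$
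whose lines, apart from a family of zero flux, join the two particles. We read the divergence in the sense of distributions, so a field may jump across a wall to which it is tangent. The global field $E$ is the average of $E^{x_0,x_T}$ over a coupling. Samples follow the normalized field $u=-E/|E|$, with the starting and stopping rules of [2].

### 2.3 Regular models

Throughout, $\pi_T$ and $\pi_0$ are smooth and positive on compact smooth domains $\Omega_T,\Omega_0\subset\mathbb R^D$ and vanish elsewhere. A *transport map* is a diffeomorphism $F:\Omega_T\to\Omega_0$ with $F_\#\pi_T=\pi_0$.

**Definition (Tube).** A *tube* of $F$ is a smooth embedding $\Phi:\Omega_T\times[0,T]\to\mathbb R^{D+1}$ with
$$\Phi(a,T)=(a,T),\qquad \Phi(a,0)=(F(a),0).$$
Write $t(a,s)$ for its last coordinate. The tube is *confined* if $0<t(a,s)<T$ whenever $0<s<T$. It is *forward-only* if $\partial_s t>0$.

This is the flow tube of [1, Appendix C.1], taken smooth over the whole support and allowed to meet each plate from either side. We call $F$ an *IFM map* if the generative lines of some IFM model form a tube of $F$. It is a *confined IFM map* if that tube is confined. It is a *CFM map* if the graphs of the trajectories of some CFM model form a tube of $F$.

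**Definition (Stiffness).** A tube has *stiffness at most $S$* if it meets the target plate at a right angle, $u$ is $L$-Lipschitz on it, and its lines have length at most $\ell$, where $L,\ell\ge1$ and $L\ell\le S$.

Stiffness is the Grönwall exponent for field lines, as the budget is for flows. It also charges for variation in $t$, which the budget does not.

> **Summary.** Three questions remain after [1].
> 1. Which maps does each class of fields realize? (§3.1)
> 2. When is orientation reversal the only gain? (§3.2)
> 3. Can backward motion between the plates reduce the cost of transport? (§4)

## 3 Classification: Isotopy, Concordance and One Extra Dimension

The proofs for this section are in Appendix A.

### 3.1 From Tubes to Fields

An IFM model must conserve flux and must be a superposition of two-particle fields. Neither requirement restricts the geometry of its lines.

**Proposition 3.1 (Realization).** *Every tube of $F$ is the tube of an IFM model whose interaction fields are supported in it. If the tube is forward-only, the model can be chosen to be a CFM model.*

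Two embeddings are *isotopic* if a smooth path of embeddings joins them. Two embeddings of $\Omega_T$ in $\mathbb R^D$ are *concordant* if they are the ends of an embedding $\Omega_T\times[0,T]\to\mathbb R^D\times[0,T]$ that meets the plates only at its ends. Such an embedding need not preserve the last coordinate.

**Theorem 3.2 (Classification).** *Let $F$ be a transport map.*

1. *$F$ is a CFM map if and only if it is isotopic to the inclusion $\Omega_T\subset\mathbb R^D$.*
2. *$F$ is a confined IFM map if and only if it is concordant to the inclusion.*
3. *$F$ is an IFM map if and only if, for some locally constant signs $\epsilon_T,\epsilon_0:\Omega_T\to\{\pm1\}$, the embeddings*
$$(a,z)\mapsto(a,\epsilon_Tz)\qquad\text{and}\qquad(a,z)\mapsto(F(a),\epsilon_0z)$$
*of $\Omega_T\times[0,1]$ are isotopic in $\mathbb R^{D+1}$.*

Thus general IFM has the expressive power of a time-dependent flow with one extra coordinate, although its field is static.

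### 3.2 From Fields to Flows

We say that the data have *intrinsic dimension $k$* if $\Omega_T$ is a closed tubular neighborhood of a closed $k$-dimensional submanifold. A union of disjoint balls has $k=0$.

**Theorem 3.3 (Sharp thresholds).** *Let the data have intrinsic dimension $k$.*

1. *If $D\ge2k+2$, every orientation-preserving IFM map is a CFM map. For connected data, the IFM maps are then exactly the CFM maps and their mirror images.*
2. *If $D\ge k+3$, or if $D\le2$, every confined IFM map is a CFM map.*
3. *Item 1 fails at $D=2k+1$ for every $k\ge0$. Item 2 fails at $D=k+2$ for every $k\ge1$.*

Item 1 is a converse to the separation of [1]. It covers generation from a source supported on a ball in every dimension $D\ge2$.

*Remark.* Proposition 3.1 holds with the same proof when the data fill a closed manifold. Tori of dimension at least six have infinitely many isotopy classes of diffeomorphisms concordant to the identity [20, §4]. On such tori, confined fields exceed flows even for data of full support.

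## 4 Beyond Flows: Backward Motion between the Plates

All maps in this section preserve orientation, and no line leaves the region between the plates. The proofs are in Appendix B.

### 4.1 Local clocks

A *local move of size $A$* is a smooth velocity $v(x,s)$ that is $A$-Lipschitz in $(x,s)$ and compactly supported in $B\times(0,1)$, where $B$ is an open ball of radius $A$. Consider moves $v^1,\dots,v^n$ with balls $B_j$ and time-one maps $G_j$, performed in this order. Move $j$ *touches* the particle $a$ if $v^j(x,\cdot)\not\equiv0$ at $x=G_{j-1}\circ\dots\circ G_1(a)$.

Performing the moves one after another gives a flow of budget $O(n)$. For a field, the cost does not depend on $n$.

**Theorem 4.1 (Local clocks).** *Suppose that each point of $\mathbb R^D$ lies in at most $\mu$ of the doubled balls $2B_j$, and that each particle of $\Omega_T$ is touched by at most $\nu$ moves. Then, with $T=\mu+2$, the map $G_n\circ\dots\circ G_1$ on $\Omega_T$ is a confined IFM map of stiffness at most*
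$$C_A\,\mu^4(\nu+1).$$
*The constant $C_A$ depends on neither $n$ nor $D$.*

The field stacks above each point only the moves that happen nearby. Neighboring regions then disagree about the time, and a particle passing between them may have to go backward.

### 4.2 An exponential gap

A flow might still reach the same result by some other, cheaper route. We rule this out for a crochet chain: a long loop is pulled into $n$ stitches, each passing through the one before it.

**Theorem 4.2 (Constant versus exponential cost).** *There are absolute constants $c,C,\delta>0$ such that, for every $D\ge3$ and $n\ge1$, there are data $\pi_T,\pi_0$ in $\mathbb R^D$ and a transport map $F$ with the following properties.*

1. *$F$ is a confined IFM map of stiffness at most $C$. It is also a CFM map, given by a velocity of budget at most $Cn$.*
2. *Let $H$ be any homeomorphism of $\mathbb R^D$ with*
$$\sup_{\Omega_T}|H-F|<\delta\qquad\text{or}\qquad H_\#\pi_T=\pi_0 .$$
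*Then $\operatorname{Lip}(H^{-1})\ge c\,2^n$. Hence every flow with such a map has budget at least $n\log2-C$.*
3. *Every forward-only tube of $F$ has stiffness at least $c\log n-C$.*
4. *If $n\le e^{cD}$, the data can be chosen inside a ball of radius $C$.*

Taking $n=\lfloor e^{cD}\rfloor$ gives the following costs for one transport problem of bounded size.

| Model | Cost |
|---|---|
| CFM, with any conditional path and coupling | budget $e^{\Omega(D)}$ |
| Forward-only IFM, following the normalized field | stiffness $\Omega(D)$ |
| IFM with backward lines between the plates | stiffness $O(1)$ |

The gap carries over to step counts. Euler's method with $N$ steps follows the field to accuracy $O(1/N)$, uniformly in $n$ and $D$. A composition of $N$ steps $x\mapsto x+w_i(x)$ with $\operatorname{Lip}(w_i)\le\frac12$ has a $2^N$-Lipschitz inverse, so it needs $N\ge n-C$. By Kirszbraun's extension theorem, this holds even if each $w_i$ is constrained only on the current support of the data.

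### 4.3 A strict separation for distributions

Now close the chain into a ring, so that every stitch has to be made after another one. The stitches have no global order, but local clocks do not need one.

**Theorem 4.3 (Closed chain).** *For every $D\ge3$, there are connected data of intrinsic dimension $D-2$, a confined IFM map $F$, and constants $\delta,c_D>0$ with the following properties.*

1. *Every homeomorphism $H$ of $\mathbb R^D$ has $\sup|H-F|\ge\delta$ on a fixed compact subset of the interior of $\Omega_T$. The same then holds for locally uniform limits of flow maps, which are the CFM maps considered in [1].*
2. *The map $G$ of every flow of budget $K$ satisfies*
$$W_2(G_\#\pi_T,\pi_0)\ge c_D\,e^{-(3D+4)K/2}.$$

## 5 Takeaways

> **Takeaway 1 (Expressiveness).** For smooth transport maps in dimension $D\ge3$,
> $$\mathrm{CFM}\subsetneq\text{confined IFM}\subsetneq\mathrm{IFM}.$$

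The first inclusion is strict by Theorem 4.3. The second is strict because reflections are IFM maps, while confined tubes preserve orientation.

> **Takeaway 2 (Where backward lines matter).** For a source supported on a ball, or of low intrinsic dimension, orientation reversal is the only gain in expressiveness.

Any further gain requires a source with topology of its own. It therefore belongs to data-to-data transfer.

> **Takeaway 3 (Efficiency).** A flow may have to pay for a whole chain of dependent moves. A field pays only for the activity at one place and along one trajectory.

**Conclusion.** We have classified the smooth transport maps of field matching and shown that backward lines can reduce the cost of transport exponentially. The results have two limits. First, our interaction fields are built for the given map, so we say nothing about training or about a fixed law such as Coulomb's. Second, the exponential bound concerns uniform approximation or exact transport. Topological obstructions, orientation included, generally disappear under approximation in measure [21]. For Wasserstein error $\varepsilon$ we prove only the bound $K\gtrsim\log(1/\varepsilon)$ of Theorem 4.3.

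## A Additional material for Section 3

We use isotopy extension, uniqueness of tubular neighborhoods, and the disc theorem [14]. The last says that two equally oriented embeddings of a closed ball in a connected oriented manifold of the same dimension differ by a compactly supported ambient isotopy.

### A.1 Proof of Proposition 3.1

Write $\Omega=\Omega_T$ and $\pi=\pi_T$. Let $h_\theta(b,a)$ be the Neumann heat kernel of the operator $\pi^{-1}\nabla\cdot(\pi\nabla)$ on $\Omega$, relative to the measure $\pi$. We use the following standard properties [22].

- For $\theta>0$, it is symmetric and smooth up to the boundary.
- It is positive when $a$ and $b$ lie in the same component, and zero otherwise.
- The measure $h_\theta(b,\cdot)\pi$ has mass one and tends to $\delta_b$ as $\theta\to0$.
- It satisfies $h_\theta\le C\theta^{-D/2}$ for $\theta\le1$.

*Fields on the straight tube.* Put $\theta(s)=s(T-s)/T^2$. On $\Omega\times(0,T)$, define
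$$e^b(a,s)=\pi(a)\big(-\theta'(s)\nabla_ah_{\theta(s)}(b,a),\;h_{\theta(s)}(b,a)\big).$$
The heat equation says that $e^b$ is divergence-free. The Neumann condition says that it is tangent to the wall. Its lines are therefore graphs over $(0,T)$, and they carry the measures $h_{\theta(s)}(b,\cdot)\pi$ to one another.

*The lines join the particles.* Let $I(\theta)=\int|\nabla h_\theta|^2h_\theta^{-1}\,d\pi$, with the integral taken over the component of $b$. The mean horizontal length of a line is at most $2\int_0^{1/4}I^{1/2}\,d\theta$.

The function $I$ is minus the derivative of the entropy $\int h_\theta\log h_\theta\,d\pi$, which lies between $0$ and $\log(C\theta^{-D/2})$. By Cauchy–Schwarz,
$$\int_\theta^{2\theta}I^{1/2}\le\big(\theta\log(C\theta^{-D/2})\big)^{1/2}.$$
These bounds are summable over dyadic $\theta$. Hence almost every line has limits at both ends. Both limits have spatial coordinate $b$, because the slice measures tend to $\delta_b$. Integration by parts now shows that the zero extension satisfies
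$$\nabla\cdot e^b=\delta_{(b,0)}-\delta_{(b,T)}.$$

*Transfer to the tube.* Define
$$E^b\circ\Phi=\frac{(\nabla\Phi)\,e^b}{|\det\nabla\Phi|},$$
and set $E^b=0$ off the tube. This transformation preserves lines and fluxes. So $E^b$ is an interaction field for the pair $(F(b),b)$. Use the coupling $(F,\mathrm{id})_\#\pi$; the fields of all other pairs are irrelevant.

By symmetry, $\int h_\theta(b,a)\pi(b)\,db=1$. Hence $\int e^b\pi(b)\,db=(0,\pi)$, and
$$E\circ\Phi=\frac{\pi\,\partial_s\Phi}{|\det\nabla\Phi|}.$$
The lines of $E$ are those of the tube. The field vanishes just beyond the two end faces and is continuous across every other crossing of a plate. The sampler therefore starts and stops exactly at the end faces.

*The forward-only case.* First reparameterize the lines so that $s=t$. Then $E^b_t>0$ wherever $E^b\ne0$. As in [1], the pair $(E^b_x/E^b_t,\,E^b_t)$ is a conditional flow, and the marginal velocity is $E_x/E_t$. ∎

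### A.2 Proof of Theorem 3.2

By Proposition 3.1, it suffices to decide when a tube exists. A forward-only tube, parameterized by $t$, is the trace of an isotopy. A confined tube is a concordance. This proves items 1 and 2.

*Item 3, necessity.* Let $\epsilon_0$ and $\epsilon_T$ be the signs of $\partial_st$ at $s=0$ and $s=T$. For small $\eta>0$, the maps
$$(a,z)\mapsto\Phi(a,s+\eta z),\qquad 0\le s\le T-\eta,$$
form an isotopy. Linear interpolation joins its first member to $(F(a),\epsilon_0\eta z)$. The interpolating maps are embeddings for small $\eta$: they agree at $z=0$, where they are transverse to the plate with the same sign. In the same way, the last member is isotopic to $(a,\,T+\epsilon_T\eta(z-1))$. Vertical translations and rescalings finish the argument.

*Item 3, sufficiency.* Start with the straight embedding
$$\Phi^0(a,s)=\big(a,\;T-\epsilon_T(T-s)\big).$$
By assumption and isotopy extension, there is a compactly supported diffeomorphism $\Theta$ of $\mathbb R^{D+1}$ such that
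$$\Theta(\Phi^0(a,s))=(F(a),\epsilon_0s)\qquad\text{for }0\le s\le T/4 .$$
Let $Y$ be the set of these image points. Its complement is connected, since every point outside $Y$ can escape to infinity vertically.

Choose a thin solid ellipsoid $Q\supset\Omega_T\times\{T\}$ that misses both $Y$ and $\Theta^{-1}(Y)$. The inclusion of $Q$ and $\Theta|_Q$ are equally oriented balls in the complement of $Y$. By the disc theorem, we may compose $\Theta$ with a diffeomorphism supported off $Y$ so that it becomes the identity on $Q$. Then $\Theta\circ\Phi^0$ is a tube of $F$. ∎

### A.3 Proof of Theorem 3.3

Let $M$ be the $k$-dimensional core of $\Omega_T$.

**1. The range $D\ge2k+2$.** Differentiating the isotopy of Theorem 3.2(3) shows that $\operatorname{diag}(I,\epsilon_T)$ and $\operatorname{diag}(\nabla F,\epsilon_0)$ are homotopic maps $\Omega_T\to GL_{D+1}$. If $\det\nabla F>0$, then $\epsilon_0=\epsilon_T$. Hence $\operatorname{diag}(\nabla F,1)$ is homotopic to the constant map $I$.

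The relative homotopy groups of $(GL_{D+1},GL_D)$ are those of $S^D$, so they vanish up to degree $D-1\ge k+1$. Since $\Omega_T$ deformation retracts onto $M$, the homotopy can be pushed into $GL_D$.

We now use the Hirsch–Phillips theorem [13]. For a compact $D$-manifold with no closed component, two immersions into $\mathbb R^D$ are joined by a path of immersions whenever their differentials are homotopic. This gives immersions $f_\tau$ from the inclusion to $F$.

Perturb the path, keeping its ends fixed, so that $(x,y,\tau)\mapsto f_\tau(x)-f_\tau(y)$ is transverse to $0$ for distinct $x,y\in M$. Since $2k+1<D$, this map has no zeros. By compactness, all $f_\tau$ embed a common thin neighborhood of $M$. The domain $\Omega_T$ shrinks within itself into that neighborhood, so $F$ is isotopic to the inclusion.

For a reflection $R$ of $\mathbb R^D$, the matrix $\operatorname{diag}(R,-1)$ is a rotation. By Theorem 3.2(3), $F$ is an IFM map exactly when $R\circ F$ is. For connected data, one of the two preserves orientation.

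**2. The range $D\ge k+3$.** Hudson's theorem [12] concerns a smooth concordance of a closed manifold in codimension at least three. It states that an ambient isotopy of the slab, fixed on one plate, carries the concordance to the product concordance.

Apply it to $\Phi|_{M\times[0,T]}$, keeping the source plate fixed. This changes $F$ by an isotopy and makes $\Phi$ the identity on $M\times[0,T]$. The normal derivative of $\Phi$ along $M\times\{s\}$ is then a path of automorphisms of the normal bundle of $M$. It joins the normal derivative of $F$ to the identity. By uniqueness of tubular neighborhoods, $F$ is isotopic to the inclusion.

*The range $D\le2$.* A confined tube preserves orientation, because $\det\nabla\Phi$ has constant sign along each line and $\partial_st>0$ at both ends. For $D=1$, each line separates the strip, so $F$ preserves order.

For $D=2$, the annulus swept by a boundary circle $\Sigma$ separates the slab into a bounded and an unbounded part. So a point of $\Omega_T$ lies inside $\Sigma$ exactly when its image lies inside $F(\Sigma)$. The complementary regions of $\Omega_T$ and $\Omega_0$ are therefore planar surfaces bounded by corresponding circles.

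In both cases, $F$ extends to an orientation-preserving diffeomorphism of $\mathbb R^D$. Every such diffeomorphism is isotopic to the identity.

**3. Sharpness.** Take thin neighborhoods of two linked $k$-spheres in $\mathbb R^{2k+1}$. Let $F$ fix one and translate the other far away. The linking number changes, so $F$ is not a CFM map. In one more dimension, the second component can be raised, translated and lowered, so $F$ is an IFM map. The case $D=k+2$ follows from Theorem 4.3(1) and isotopy extension. ∎

## B Additional material for Section 4

### B.1 Proof of Theorem 4.1

Let $\chi_j$ be a radial cutoff with values in $[0,1]$, equal to $1$ on $B_j$ and supported in $2B_j$. Its gradient and Hessian have norms at most $C_A$, in every dimension. Put
$$h_j=1+\sum_{i>j}\chi_i,\qquad\text{so that}\qquad \mu+1\ge h_0\ge h_1\ge\dots\ge h_n=1 .$$
With $\sigma_j(x,t)=h_j(x)+1-t$, define
$$b(x,t)=(0,-1)+\sum_j\Big(v^j(x,\sigma_j),\;\nabla h_j(x)\cdot v^j(x,\sigma_j)\Big).\tag{1}$$
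The $j$-th summand is supported where $x\in B_j$ and $h_j(x)<t<h_{j-1}(x)$. The summands therefore have disjoint supports, and $b=(0,-1)$ near both plates.

*The transport map.* Consider a line of $b$ at the point $(x,h_{j-1}(x))$. If $x\notin B_j$, it descends vertically to the graph of $h_j$. If $x\in B_j$, then (1) gives
$$\dot\sigma_j=1,\qquad \dot x=v^j(x,\sigma_j)$$
while $\sigma_j$ runs from $0$ to $1$. In both cases the line reaches $(G_j(x),h_j(G_j(x)))$.

By induction, the line from $(a,T)$ ends at $(G_n\circ\dots\circ G_1(a),0)$. The lines stay between the plates and meet them at right angles, so they form a confined tube. Proposition 3.1 supplies an IFM model with $u=b/|b|$ on this tube.

*The stiffness.* The gradient and Hessian of $h_j$ have norms at most $C_A\mu$. Hence $|b|\le C_A\mu$ and $\operatorname{Lip}(b)\le C_A\mu^2$.

At each point, either the horizontal part of $b$ has norm at least $1/(2C_A\mu)$, or $|b_t|\ge\frac12$. Enlarging $C_A$, we obtain $\operatorname{Lip}(u)\le C_A\mu^3$.

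A line from $\Omega_T$ consists of at most $\nu$ pieces of length at most $C_A\mu$ and at most $\nu+1$ vertical descents of length at most $T$. Multiplying the two bounds proves the theorem. ∎

### B.2 The chain

*The picture in $\mathbb R^3$.* In the plane $\{x_3=0\}$, let $\Delta$ be the rectangle $[-2,4n+2]\times[-2,0]$, completed by two fixed end caps to a smooth convex disc. For $0\le j\le n$, let $D_j$ be the unit disc in this plane with center $c_j=(4j,3,0)$.

For $1\le j\le n$, let $\beta_j$ be a narrow band whose projection to the plane is injective and follows the path
$$(4j-4,0)\to(4j-4,5)\to(4j-2,5)\to(4j-2,3)\to(4j-1,3).$$
The band joins $\Delta$ to $D_j$. It lies in the plane except on its first leg. There it passes over the rim of $D_{j-1}$ at $x_2=2$, pierces $D_{j-1}$ at its center, and passes under the rim at $x_2=4$, staying in $\{|x_3|<\frac12\}$. All corners are rounded.

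The *stitches* $S_j=\beta_j\cup D_j$ are embedded discs, chosen to be translates of one another. The stitches $S_j$ and $S_{j+1}$ meet only in a short segment through $c_j$. Non-consecutive stitches are disjoint.

Let $\mathcal L_0=\partial D_0\cup\partial\Delta$. Obtain $\mathcal L_j$ from $\mathcal L_{j-1}$ by replacing the attaching arc of $S_j$ with the rest of $\partial S_j$.

*The moves.* The disc $S_j$ meets the link $\mathcal L_{j-1}$ only in its attaching arc. Pushing this arc across $S_j$ is a local move, supported in a small neighborhood $N_j$ of $S_j$, with $G_j(\mathcal L_{j-1})=\mathcal L_j$. Choose these moves as translates of one move. Take the neighborhoods so small that $N_j\cap N_{j+1}\subset B(c_j,\frac14)$ and non-consecutive ones are disjoint.

Let $\Omega_T$ be the closed $r$-neighborhood of $\mathcal L_0$. For a small absolute $r$, both $\Omega_T$ and $G_j(\Omega_T)$ miss $B(c_j,\frac12)$ for every $j$. A particle of $\Omega_T$ then lies in at most one $N_j$. After move $j$, it lies in $N_j\setminus B(c_j,\frac12)$, which meets no later $N_i$. So each particle is touched by at most one move.

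Put $F=G_n\circ\dots\circ G_1$ on $\Omega_T$. Let $\pi_T$ be uniform and let $\pi_0=F_\#\pi_T$.

*Spinning.* For $D=3$, let $P$ be the identity. For $D\ge4$, write $x'=(x_3,\dots,x_D)$ and let
$$P(x)=(x_1,x_2,|x'|-3).$$
This map is $1$-Lipschitz. Replace $\Omega_T$ by $P^{-1}(\Omega_T)$, and lift each velocity by directing its third component along $x'/|x'|$. Define $F$, $\pi_T$ and $\pi_0$ as before.

The supports of the moves lie in $\{2\le|x'|\le4\}$. So the lifted moves have an absolute size $A$, with balls centered at the points $4je_1$.

For each of our links $\mathcal L$, the map $P$ induces an isomorphism
$$\pi_1(\mathbb R^D\setminus P^{-1}\mathcal L)\cong\pi_1(\mathbb R^3\setminus \mathcal L).$$
Indeed, off the axis $\{x'=0\}$, the spun complement is a product with $S^{D-3}$. For $D\ge5$, this sphere is simply connected and the axis has codimension at least three. For $D=4$, restoring the axis kills exactly the circle factor.

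We write $M=P^{-1}(\mathcal L_0)$ and $M'=F(M)=P^{-1}(\mathcal L_n)$. Let $V$ be the closed $\delta$-neighborhood of $M'$. For a small absolute $\delta<\frac12$, it is a tubular neighborhood. Decreasing $r$, we may assume that $\Omega_0\subset\operatorname{int}V$.

### B.3 A coloring and its transfer

A *Fox coloring* assigns an integer to each arc of a link diagram. At each crossing, the two under-arcs must sum to twice the over-arc. By the Wirtinger presentation, a coloring defines a homomorphism $\rho$ from the group of the link to
$$\Gamma=\{z\mapsto\pm z+2m:\ m\in\mathbb Z\}.$$
It sends the meridian of an arc of color $p$ to the reflection $z\mapsto2p-z$. Colors modulo $3$ give a homomorphism to $\Gamma=S_3$ in the same way.

Color $\mathcal L_n$ as follows.

- The arcs of $\partial\Delta$ have color $0$, and so do both edges of each band up to their undercrossing.
- The rim of $D_j$ has color $2^j$. The exception is its short arc between the two edges of $\beta_{j+1}$ that pass over it, which has color $-2^j$.
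- After passing under the rim of $D_{j-1}$, the edges of $\beta_j$ have color $2\cdot2^{j-1}-0=2^j$. This matches the rim of $D_j$.

The colors $0$ and $1$ both occur, so $\rho$ is onto. Through $P$, we regard it as a homomorphism on $\pi_1(\mathbb R^D\setminus M')$.

Let $\gamma$ be the boundary of the rectangle $\{4n\}\times[-1,3]\times[-1,1]$, lifted isometrically to $\mathbb R^D$. It has length $12$ and lies outside $V$. It passes under two arcs, of colors $0$ and $2^n$. Therefore
$$\rho(\gamma)\ \text{ is a translation by }\ \pm2^{n+1}.\tag{2}$$

**Lemma B.1 (Transfer).** *Let $H$ be a homeomorphism of $\mathbb R^D$ such that $|H-F|<\delta$ on $M$, or such that $H(\Omega_T)=\Omega_0$. Then there is a surjection $\rho_H:\pi_1(\mathbb R^D\setminus M)\to\Gamma$ with two properties:*

- *meridians are sent to elements of order at most two;*
- *for every loop $\lambda$ outside $V$, the element $\rho_H(H^{-1}\lambda)$ is conjugate to $\rho(\lambda)$.*

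*Proof.* Let $V_i$ be a component of $V$, and let $r_i$ be the image of its meridian under $\rho$. The image of $\pi_1(\partial V_i)$ is abelian and contains $r_i$. The centralizer of a reflection in $\Gamma$ has order two, so this image is $\{1,r_i\}$.

Write $\operatorname{lk}$ for the linking number modulo two. The sign of $\rho(\lambda)$ equals $(-1)^{\operatorname{lk}(\lambda,M')}$, because meridians generate the first homology of the complement. Thus
$$\rho(\lambda)=r_i^{\operatorname{lk}(\lambda,M')}\qquad\text{for }\lambda\in\pi_1(\partial V_i).\tag{3}$$

Suppose that $|H-F|<\delta$ on $M$. The straight homotopy from $F|_M$ to $H|_M$ stays in $\operatorname{int}V$. So $\operatorname{lk}(\lambda,H(M))=\operatorname{lk}(\lambda,M')$ for loops in $\partial V$.

The set $V_i\setminus H(M)$ is connected, since $H(M)$ is locally flat of codimension two. On its fundamental group, define the homomorphism
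$$\lambda\mapsto r_i^{\operatorname{lk}(\lambda,H(M))}.$$
By (3), it agrees with $\rho$ on $\pi_1(\partial V_i)$. Van Kampen's theorem glues these homomorphisms to the restriction of $\rho$ to the exterior of $V$. The result is a surjection $\pi_1(\mathbb R^D\setminus H(M))\to\Gamma$. Let $\rho_H$ be its composition with $H_*$. A small meridian of $M$ is mapped by $H$ into some $V_i$, so its image has order at most two.

Suppose instead that $H(\Omega_T)=\Omega_0$. These two sets are tubular neighborhoods of $M$ and $M'$, and $H$ identifies their exteriors. Take $\rho_H=\rho\circ H_*$ on the exterior of $\Omega_T$. A meridian in $\partial\Omega_T$ is mapped into some $V_i\setminus M'$, whose fundamental group has image $\{1,r_i\}$. ∎

### B.4 Proof of Theorem 4.2

We prove items 1–3 for the straight chain and then coil it.

**1. Upper bounds.** The moves have an absolute size, $\mu$ is bounded by an absolute constant, and $\nu=1$. Theorem 4.1 bounds the stiffness. Performing the moves in order gives a flow of budget at most $An$, and Proposition 3.1 realizes its trace by a CFM model.

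**2. Lower bound for homeomorphisms.** If $H_\#\pi_T=\pi_0$, then $H(\Omega_T)=\Omega_0$. So Lemma B.1 applies under either hypothesis.

The complement of $\mathcal L_0$ is covered by the open sets
$$U_1=\mathbb R^3\setminus(\partial D_0\cup\Delta),\qquad U_2=\mathbb R^3\setminus(D_0\cup\partial\Delta).$$
Their intersection is simply connected, and each $\pi_1(U_i)$ is generated by a meridian $y_i$. The elements $\rho_H(y_1)$ and $\rho_H(y_2)$ have order at most two and generate $\Gamma$. They are therefore reflections about two adjacent integers. If a product of $m$ of their powers is a translation, its length is at most $m$.

Let $m$ be the largest even number of points, in cyclic order on the loop $P(H^{-1}\gamma)$, that lie alternately in $D_0$ and in $\Delta$. It is finite by uniform continuity. If $m=0$, the loop lies in one $U_i$, so its image has order at most two. This contradicts (2).

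Otherwise, cut the loop at $m$ points outside $D_0\cup\Delta$ into arcs that each meet only one of the two discs. The class of the loop is then conjugate to a product of $m$ powers of $y_1$ and $y_2$. By (2), we have $m\ge2^{n+1}$. That is,
$$H^{-1}\gamma\ \text{ travels between }P^{-1}(D_0)\text{ and }P^{-1}(\Delta)\text{ at least }2^{n+1}\text{ times}.\tag{4}$$
These two sets are at distance $2$, and $\gamma$ has length $12$. Hence $\operatorname{Lip}(H^{-1})\ge2^n/3$.

**3. Lower bound for forward-only fields.** Consider a forward-only tube of $F$ with constants $L,\ell$ and $L\ell\le S$. By Kirszbraun's theorem and projection onto a convex set, $u$ extends to an $L$-Lipschitz field on $\mathbb R^{D+1}$ with $|u|\le1$ and $u_t\le0$. Set
$$\xi=\min\Big\{\frac\delta6,\frac1{8L}\Big\},\qquad \eta=\frac{\xi}{2\ell e^{2S}} .$$
By Grönwall's inequality, the trajectories of $u$ and of $u-(0,\eta)$ from $(a,T)$ stay within distance $\xi$ up to time $2\ell$.

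Let the first trajectory reach the target plate at time $\tau\le\ell$. Its height never increases. It meets the plate at a right angle, so $u_t\le-\frac12$ along it at all times within $1/(2L)$ of $\tau$. Its height is therefore at least $2\xi$ before time $\tau-4\xi$, and at most $-2\xi$ at time $\tau+4\xi$. So the perturbed trajectory reaches the plate within distance $5\xi<\delta$ of $F(a)$.

The perturbed trajectories are those of the velocity $u_x/(u_t-\eta)$. Since $T\le\ell$, its budget is at most $2L\ell/\eta^2\le Ce^{CS}$. Item 2 gives $S\ge c\log n-C$.

**4. Coiling.** If $D$ is bounded, then so is $n$, and the straight chain suffices. Assume that $D$ is large. All objects above lie at distance at least $2$ from the boundary of the cylinder
$$Z=\{(s,y)\in\mathbb R\times\mathbb R^{D-1}:\ -R\le s\le4n+R,\ |y|\le R\},$$
where $R$ is an absolute constant.

Let $d=\lfloor D/2\rfloor$, and choose frequencies $\omega_1,\dots,\omega_d\in[1,2]$. Let $e^{\theta J}$ rotate the $i$-th coordinate plane by the angle $\omega_i\theta$. Let $w$ be a unit vector whose projection to each of these planes has norm $d^{-1/2}$. Then $1\le|Jw|\le\|J\|\le2$, and
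$$|e^{\theta J}w-w|^2=2-\frac2d\sum_{i=1}^d\cos(\omega_i\theta).$$

Draw the frequencies independently and uniformly. We have $\mathbb E\cos(\omega_i\theta)=(\sin2\theta-\sin\theta)/\theta$. For $|\theta|\ge\frac1{10}$, this is at most $1-3\kappa$, where $\kappa>0$ is absolute.

By Hoeffding's inequality, the average of the cosines exceeds its mean by $\kappa$ with probability at most $e^{-d\kappa^2/2}$. The average is $2$-Lipschitz in $\theta$. A union bound over a net of mesh $\kappa/2$ shows that, for $n\le e^{cD}$, some choice of frequencies satisfies
$$|e^{\theta J}w-w|\ge\sqrt{2\kappa}\qquad\text{for }\tfrac1{10}\le|\theta|\le n+1 .$$

Identify $\mathbb R^{D-1}$ with $(Jw)^\perp$. For an absolute constant $\varrho\ge10R$, fixed below, put
$$\Psi(s,y)=e^{sJ/\varrho}(\varrho w+y).$$
The image of $Z$ lies in the ball of radius $\varrho+R$. The singular values of $\nabla\Psi$ lie in $[\frac12,3]$, and the second derivatives of $\Psi$ are bounded uniformly in $\varrho$ and $D$.

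Take $p=(s,y)$ and $p'=(s',y')$ in $Z$, and let $\theta=(s-s')/\varrho$. If $|\theta|\le\frac1{10}$, Taylor's formula gives
$$\big|e^{\theta J}(\varrho w+y)-(\varrho w+y')-(s-s')Jw-(y-y')\big|\le2\varrho\theta^2+2R|\theta|\le\tfrac25|s-s'| .$$
Combining the two ranges of $\theta$, we obtain
$$|\Psi(p)-\Psi(p')|\ge\min\big\{\tfrac12|p-p'|,\ \varrho\sqrt{2\kappa}-2R\big\}.\tag{5}$$
So $\Psi$ is an embedding when $\varrho$ is large. Push the data and the moves forward by $\Psi$, extending the moves by zero.

The new moves have an absolute size $A'\ge1$ that does not depend on $\varrho$, with balls centered at $\Psi(4je_1)$. Fix $\varrho$ so that $\varrho\sqrt{2\kappa}-2R>4A'$. By (5), the doubled balls have bounded overlap. Item 1 follows as before.

For item 2, restrict $\Psi$ to a slightly smaller smooth convex body. By the disc theorem, this restriction extends to a diffeomorphism $\bar\Psi$ of $\mathbb R^D$. Suppose that $H$ satisfies one of the two hypotheses for the coiled data, with $\delta/2$ in place of $\delta$. Since the singular values of $\nabla\Psi$ are at least $\frac12$, the map $\bar\Psi^{-1}H\bar\Psi$ satisfies the corresponding hypothesis for the straight data.

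By (4), the loop $H^{-1}(\Psi\gamma)$ travels at least $2^{n+1}$ times between the images of $P^{-1}(D_0)$ and $P^{-1}(\Delta)$ under $\Psi$. By (5), these images are at distance at least $1$. The loop $\Psi\gamma$ has length at most $36$, so $\operatorname{Lip}(H^{-1})\ge2^n/18$. Item 3 follows from item 2 as above. ∎

### B.5 Proof of Theorem 4.3

*The field.* In $\mathbb R^3$, take the stitches $S_j$ for all $j\in\mathbb Z$, attached to the $x_1$-axis. Choose the cutoffs $\chi_j$ as translates of one another. The sums defining $h_j$ and the field (1) are locally finite, and the field is invariant under translation by $4e_1$.

Each particle in the $r$-neighborhood of the axis is touched by at most one move. As in Appendix B.1, its line reaches the target plate. The axis is carried to the infinite chain.

Now wrap the picture around by the map
$$(x_1,x_2,x_3)\mapsto\Big((3+x_2)\cos\frac{\pi x_1}4,\ (3+x_2)\sin\frac{\pi x_1}4,\ x_3\Big),\qquad x_2>-3 .$$
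The field is vertical for $x_2<-1$, so it descends to a smooth field. It carries a tubular neighborhood of a round circle to a tubular neighborhood of a closed chain with two stitches.

Spin the tube as in Appendix B.2, let $\pi_T$ be uniform, and apply Proposition 3.1. This gives a confined IFM map $F$. We again write $M$ and $M'$ for the source and target cores.

**1. No uniform approximation.** Modulo $3$, the colors $2^j$ have period two in $j$. The coloring of Appendix B.3 therefore descends to the closed chain. It gives a surjection of $\pi_1(\mathbb R^D\setminus M')$ onto $S_3$.

The proof of Lemma B.1 applies unchanged. If $|H-F|<\delta$ on $M$, it yields a surjection from $\pi_1(\mathbb R^D\setminus M)\cong\mathbb Z$ onto $S_3$. This is impossible.

**2. The Wasserstein bound.** We use an interleaving argument of the kind in [23]. Put $\Lambda=e^K$ and
$$X_s=\{x:\operatorname{dist}(x,\Omega_0)>s\},\qquad Y_s=\{x:\operatorname{dist}(x,\Omega_T)>s\}.$$
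Choose $r_0>0$ so that the inclusions $X_s\subset X_0$ and $Y_s\subset Y_0$ are homotopy equivalences for $s\le r_0$.

Let $d_0=r_0/(3\Lambda^2)$. Suppose that the Hausdorff distance between $G(\Omega_T)$ and $\Omega_0$ is less than $d_0$. Since $G$ is $\Lambda$-bi-Lipschitz,
$$X_{r_0}\subset G\big(Y_{r_0/(2\Lambda)}\big)\subset X_0 .$$
The isomorphism $\pi_1(X_{r_0})\to\pi_1(X_0)$ then factors through $\mathbb Z$. This is impossible, because $\pi_1(X_0)$ maps onto $S_3$.

So one of the sets $G(\Omega_T)$ and $\Omega_0$ contains a point $z$ at distance at least $d_0$ from the other. Both domains are smooth, and both densities are bounded below on them. The corresponding measure therefore gives the ball $B(z,d_0/2)$ mass at least $c_D(d_0/\Lambda)^D$. Every coupling moves this mass by at least $d_0/2$. Adjusting $c_D$, we obtain
$$W_2^2(G_\#\pi_T,\pi_0)\ge c_D^2\,\Lambda^{-3D-4}.\qquad∎$$
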